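# The Error Surface of n-h-1 Networks with Binary Inputs: The Finite Stationary Points up to and beyond Four Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

The error surface of the 2-2-1 XOR network is known to have no local minima with finite weights and positive error. We determine for how many binary inputs such a theorem can hold, for sigmoid networks with one hidden layer and the quadratic or cross-entropy error. For any $N$ different patterns of at most four bits, any desired outputs in $(0,1)$ and at least $\max(2,N-2)$ hidden units, it is proved that each finite stationary point is a saddle point or reproduces all desired outputs. XOR is the case of two bits and $N=4$. The number four is best possible. For five or more bits there is a nonempty open set of training tasks with finite local minima that are not absolute minima, for every number $h\ge2$ of hidden units. The positive result follows from an elliptic differential equation satisfied by a sigmoid unit with four binary inputs, together with a perturbation argument that handles degenerate stationary points of every order.

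## 1 Introduction

XOR is one of the few training problems for which the error surface of a sigmoid network is known in detail. Building on work of Lisboa and Perantonis [6], Sprinkhuizen-Kuyper and Boers [11] and, independently, Hamey [5] proved that the 2-2-1 XOR network has no finite local minima with positive error. The proof in [11] locates the stationary points and examines Taylor coefficients up to order four. It is tied to one task and one network. The restriction to finite weights matters, since local minima with infinite weights occur even with three hidden units [12].

For general tasks, about one hidden unit per pattern removes barriers from the error surface (Poston et al. [10]; see also [7, 13]). This does not exclude local minima in the ordinary, non-strict sense. Yu and Chen [14] claimed that these are absent as well, but Petzka and Sminchisescu [9] and Ding, Li and Sun [1] constructed finite local minima in wide sigmoid networks with real-valued inputs. So the inputs have to be taken into account, and it is natural to ask how many binary inputs can be allowed.

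We prove that the answer is four. Take $N$ different patterns of $n$ bits, with desired outputs in $(0,1)$ and positive frequencies. Take a network with $h$ hidden units and the quadratic or cross-entropy error.

- If $n\le4$ and $h\ge\max(2,N-2)$, each finite stationary point is a saddle point or reproduces all desired outputs (conclusion 4.3).
- If $n\ge5$, there is a nonempty open set of tasks that have, for every $h\ge2$, a finite local minimum that is not absolute. Some of these tasks have equal frequencies. Others have only the desired outputs 0.1 and 0.9, with repeated patterns (conclusion 5.1).

**Table 1: Numbers of hidden units that exclude, for every task, finite local minima in which the patterns are not learned**

| input bits | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|
| sufficient number | $h\ge2$ | $h\ge6$ | $h\ge14$ | none |

The first result contains the theorem of [11], with the same two hidden units. It also covers every Boolean function of three or four variables, including parity. Section 4.3 gives a version for several outputs.

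Some of the ideas have precedents. Panigrahy, Sachdeva and Zhang [8] used Laplace-type equations, as in Earnshaw's theorem, to exclude local minima for specially constructed potentials and transfer functions with Gaussian inputs. Our equation (theorem 2.2) concerns the ordinary sigmoid and is, to our knowledge, new. The perturbation in section 4.2 is modelled on the classical proof of the weak maximum principle [4]. Section 5 uses the splitting of a hidden unit, due to Fukumizu and Amari [3] and developed further in [2, 9]. What is added there is that the required definiteness can be achieved with five bits.

## 2 The n-h-1 network

Let $X\subseteq\{0,1\}^n$ be a set of $N$ patterns. A *task* assigns to each $x\in X$ a desired output $t_x\in(0,1)$ and a frequency $p_x>0$. We put $x_0=1$ and $w\cdot x=\sum_{i=0}^n w_ix_i$. All units have the transfer function $f(z)=1/(1+e^{-z})$, which satisfies

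$$f''=-\tanh(z/2)\,f',\qquad e^zf'=f-f',\qquad e^{-z}f'=1-f-f'. \tag{2.1}$$

A point of weight space is $W=(u,v_1,\dots,v_h,w^1,\dots,w^h)$, with $u,v_j\in\mathbb R$ and $w^j\in\mathbb R^{n+1}$. For pattern $x$ the output unit receives

$$A_x=u+\sum_{j=1}^h v_jf(w^j\cdot x). \tag{2.2}$$

The quadratic error and the cross-entropy are

$$E=\frac12\sum_x p_x\,(f(A_x)-t_x)^2,\qquad L=-\sum_x p_x\ln\!\left(f(A_x)^{t_x}(1-f(A_x))^{1-t_x}\right). \tag{2.3}$$

Local minima and maxima need not be strict. A *saddle point* is a stationary point that is neither.

The substitution $x_i\mapsto2x_i-1$ for $i\ge1$ amounts to an invertible linear change of each $w^j$. We may therefore code bits as $0,1$ or as $\pm1$. If $n<4$, we can first add inputs that are always 0, whose weights have no effect. So results for $n\le4$ need only be proved for $X\subseteq\{-1,1\}^4$.

### 2.1 Some theorems

For $R\in\mathbb R^X$ define the real analytic function

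$$g_R(w)=\sum_{x\in X}R_xf(w\cdot x),\qquad w\in\mathbb R^{n+1}.$$

**Theorem 2.1** *If $R\ne0$, then $g_R$ is not identically zero. Hence it vanishes on no nonempty open set, and in each point some partial derivative of $g_R$, possibly of order zero, is nonzero.*

**Proof** Use the coding $\pm1$ and choose $a\in X$ with $R_a\ne0$. The product $\prod_{i=1}^n(1+a_ix_i)$ equals $2^n$ for $x=a$ and 0 for all other patterns. Thus

$$\prod_{i=1}^n\left(\frac{\partial}{\partial w_0}+a_i\frac{\partial}{\partial w_i}\right)g_R=2^nR_af^{(n)}(w\cdot a).$$

This is not identically zero, since $f$ is not a polynomial. The rest follows from analyticity. ❑

For $w\in\mathbb R^5$ put $c_i=\cosh w_i$, $\tau_i=\tanh w_i$ and $K=c_1c_2c_3c_4$. Define the symmetric $5\times5$ matrix $M(w)$ by

$$\zeta^TM\zeta=K\Big(\sum_{i=1}^4\tau_i\zeta_i\Big)^2+K\sum_{i=1}^4(1-\tau_i^2)\zeta_i^2+\frac{c_0}{2}\sum_{i=1}^4c_i^2\left(\zeta_0^2+2\tau_0\tau_i\zeta_0\zeta_i+\zeta_i^2\right). \tag{2.4}$$

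Define $b(w)\in\mathbb R^5$ by

$$b_0=\Big(1+\sum_{i=1}^4c_i^2\Big)\sinh w_0,\qquad b_i=\tau_i\,(2K+c_0c_i^2)\quad(1\le i\le4).$$

**Theorem 2.2** *The matrix $M(w)$ is positive definite for all $w$. If $X\subseteq\{-1,1\}^4$ and $\sum_xR_x=0$, then everywhere in $\mathbb R^5$*

$$\operatorname{tr}\left(M\,\nabla^2g_R\right)+b\cdot\nabla g_R+c_0\,g_R=0. \tag{2.5}$$

**Proof** Since all $|\tau_i|<1$, the first two terms of (2.4) are nonnegative and the third is positive definite.

Fix a pattern $x$. Sums over $i$ run from 1 to 4. Put $Y=\sum_iw_ix_i$, $z=w_0+Y$ and $\xi_i=\tau_ix_i$. Let $\sigma_k$ be the $k$-th elementary symmetric polynomial in $\xi_1,\dots,\xi_4$. From $e^{\pm w_ix_i}=c_i(1\pm\xi_i)$ we get

$$\begin{aligned}
\sinh Y&=K(\sigma_1+\sigma_3),\\
\sum_ic_i\cosh(Y-w_ix_i)&=K(4+2\sigma_2)=K\sigma_1^2+K\sum_i(1-\tau_i^2),\\
\sum_ic_i\sinh(Y-w_ix_i)&=K(3\sigma_1+\sigma_3)=2K\sigma_1+\sinh Y.
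\end{aligned}$$

In the last two lines we used that a product of $k$ different $\xi$'s omits $4-k$ of the indices. Also

$$c_i\cosh(w_0+w_ix_i)=c_0c_i^2(1+\tau_0\xi_i),\qquad c_i\sinh(w_0+w_ix_i)=c_0c_i^2(\tau_0+\xi_i).$$

Adding, and using $x_0=x_i^2=1$, gives

$$\begin{aligned}
\sum_ic_i\,[\cosh(w_0+w_ix_i)+\cosh(Y-w_ix_i)]&=x^TMx,\\
\sum_ic_i\,[\sinh(w_0+w_ix_i)+\sinh(Y-w_ix_i)]&=b\cdot x-\sinh w_0+\sinh Y.
\end{aligned}$$

The two arguments in each bracket add up to $z$. The identity $\sinh\alpha+\sinh\beta=\tanh\frac{\alpha+\beta}2\,(\cosh\alpha+\cosh\beta)$ therefore yields

$$\tanh(z/2)\;x^TMx=b\cdot x-\sinh w_0+\sinh Y. \tag{2.6}$$

By (2.1) and $Y=z-w_0$,

$$f'(z)\sinh Y=c_0f(z)+f'(z)\sinh w_0-\tfrac12e^{w_0}.$$

Multiplying (2.6) by $f'(z)$ thus gives

$$(x^TMx)f''(z)+(b\cdot x)f'(z)+c_0f(z)=\tfrac12e^{w_0}.$$

The right-hand side does not depend on $x$. Multiplication by $R_x$ and summation over $X$ prove (2.5). ❑

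The next theorem shows that a relation like (2.6) fails for five bits.

**Theorem 2.3** *Let $n\ge5$ and $y(x)=3^{x_1}2^{x_2+\dots+x_n}$. Let $q$ be a polynomial of degree at most two, $\ell$ an affine function and $\alpha,\beta$ real numbers such that*

$$\frac{y-1}{y+1}\,q=\ell+\alpha y+\frac\beta y\qquad\text{on }\{0,1\}^n.$$

*Then $q=0$ on $\{0,1\}^n$.*

**Proof** Fix $x_6,\dots,x_n$ arbitrarily, and write $q$ as a multilinear polynomial in $x_1,\dots,x_5$. Now $y=\lambda\prod_{i=1}^5a_i^{x_i}$, with $\lambda\ge1$ and $(a_1,\dots,a_5)=(3,2,2,2,2)$. With $q_1=q-\ell-\alpha$ and $q_2=q+\ell+\beta$ the equation becomes

$$yq_1-q_2=\alpha y^2+\beta/y. \tag{2.7}$$

Let $S\subseteq\{1,\dots,5\}$ have complement $T$. Define a linear functional $\Lambda_S$ on the functions on $\{0,1\}^5$ by its values on products:

$$\Lambda_S\Big(\prod_iF_i(x_i)\Big)=\prod_{i\in S}\big(F_i(1)-F_i(0)\big)\prod_{i\in T}\big(F_i(1)-a_iF_i(0)\big).$$

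For a monomial $x^J=\prod_{i\in J}x_i$ we have $\Lambda_S(x^J)=0$ unless $S\subseteq J$, and $\Lambda_S(yx^J)=0$ unless $T\subseteq J$. Put

$$a_S=\prod_{i\in S}a_i,\qquad k_S=\prod_{i\in S}(a_i+1),\qquad a=\prod_{i=1}^5a_i=48,\qquad D=\prod_{i=1}^5(a_i-1).$$

Then

$$\Lambda_S(x^S)=\prod_{i\in T}(1-a_i),\qquad\Lambda_T(yx^S)=\lambda a_S\prod_{i\in T}(a_i-1),$$

$$\Lambda_S(y^2)=\lambda^2Dk_Sa_T,\qquad\Lambda_S(1/y)=-\frac{Dk_T}{\lambda a}.$$

Let $|S|=2$. The monomial $x^S$ has the same coefficient $q_S$ in $q$, $q_1$ and $q_2$. Put $\eta_S=q_SD^{-1}\prod_{i\in T}(a_i-1)$. Applying $\Lambda_S$ and $\Lambda_T$ to (2.7) gives

$$\eta_S=\alpha\lambda^2k_Sa_T-\frac{\beta k_T}{\lambda a},\qquad\lambda a_S\,\eta_S=\alpha\lambda^2k_Ta_S-\frac{\beta k_S}{\lambda a}. \tag{2.8}$$

Elimination of $\eta_S$ leads to

$$\alpha\lambda^3a+\frac\beta{\lambda a}=\frac{k_Ta_S}{k_S}\left(\alpha\lambda^2+\frac\beta a\right).$$

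The factor $k_Ta_S/k_S$ is $27/2$ for $S=\{1,2\}$ and 16 for $S=\{2,3\}$. So both sides vanish, and $\beta=-\alpha\lambda^2a=-\alpha\lambda^4a^2$. Since $\lambda^2a>1$, this forces $\alpha=\beta=0$.

By (2.8) all $q_S$ are zero. Thus $q_1$ and $q_2$ are affine and $yq_1=q_2$. Applying $\Lambda_S$ with $|S|=1$, and then with $S=\emptyset$, shows that $q_2=0$. Hence $q_1=0$ and $2q=q_1+q_2=0$. ❑

## 3 Stationary points

In this section and the next, $E$ may be any error of the form $E(W)=\Phi(A(W))$, where $A=(A_x)_{x\in X}$ and $\Phi:\mathbb R^X\to\mathbb R$ is twice continuously differentiable. Put $R=\nabla\Phi(A)$. For the two errors in (2.3) we have, respectively,

$$R_x=p_x(f(A_x)-t_x)f'(A_x)\qquad\text{and}\qquad R_x=p_x(f(A_x)-t_x). \tag{3.1}$$

The chain rule gives

$$\frac{\partial E}{\partial u}=\sum_xR_x,\qquad\frac{\partial E}{\partial v_j}=g_R(w^j),\qquad\nabla_{w^j}E=v_j\nabla g_R(w^j). \tag{3.2}$$

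In a direction $\Delta=(\Delta u,\Delta v,\Delta w)$ the derivative of $A$ is

$$\dot A_x=\Delta u+\sum_j\Delta v_jf(w^j\cdot x)+\sum_jv_jf'(w^j\cdot x)\,\Delta w^j\cdot x, \tag{3.3}$$

and the second derivative of $E$ is

$$\dot A^T\nabla^2\Phi\,\dot A+2\sum_j\Delta v_j\,\nabla g_R(w^j)\cdot\Delta w^j+\sum_jv_j\,(\Delta w^j)^T\nabla^2g_R(w^j)\,\Delta w^j. \tag{3.4}$$

Following [11], we call a stationary point *stable* if $R=0$ and *unstable* otherwise. For the errors (2.3) a stable point has $f(A_x)=t_x$ for all $x$, so it is an absolute minimum.

Replacing $\Phi$ by $-\Phi$ exchanges minima and maxima. To prove that unstable points are saddle points for every $\Phi$, it is therefore enough to exclude local minima. We shall repeatedly use the following consequence of the definition of a local minimum.

(∗) *If $W$ is a local minimum, then every sufficiently close point with the same vector $A$ is a local minimum with the same vector $R$.*

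## 4 Unstable stationary points with finite weights

### 4.1 Stationary points with some $v_j$ equal to zero

**Theorem 4.1** *For any $n$ and $h$, a point with $R\ne0$ and some $v_j=0$ is not a local extremum.*

**Proof** Suppose it is a local minimum. Changing $w^j$ does not change $A$. By (∗) and (3.2), $g_R$ then vanishes in a neighbourhood of $w^j$. This contradicts theorem 2.1. ❑

### 4.2 Stationary points with all $v_j$ unequal to zero

Let $f_j=(f(w^j\cdot x))_{x\in X}$ be the vector of outputs of hidden unit $j$, and let $\mathbf 1$ be the vector of ones. Let $d(W)$ be the dimension of the span of $\mathbf 1,f_1,\dots,f_h$.

**Theorem 4.2** *Let $n\le4$. If $W^0$ is a local minimum with $R\ne0$, then $h+d(W^0)\le N-1$.*

Equation (2.5) gives a hidden unit a direction in which its term in the last sum of (3.4) is negative, unless $\nabla^2g_R(w^j)=0$. That exception does occur, already for XOR. We remove it by passing to a slightly perturbed error.

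**Proof** Put $d=d(W^0)$ and $A^*=A(W^0)$, and suppose that $h+d\ge N$.

*Step 1: choice of the minimum.* Let $\operatorname{ord}(w)$ be the lowest order of a partial derivative of $g_R$ that is nonzero in $w$. It is finite by theorem 2.1, and $\operatorname{ord}(w')\le\operatorname{ord}(w)$ for $w'$ near $w$.

Let $\mathcal M$ be the set of local minima $W$ with $A(W)=A^*$ and $d(W)\ge d$. Choose $W^*\in\mathcal M$ for which $\sum_j\operatorname{ord}(w^{j*})$ is least. By theorem 4.1 all $v_j^*$ are nonzero.

Let $B$ be a closed ball around $W^*$ and put $Z=\{W\in B:A(W)=A^*\}$. Take $B$ so small that

- $E\ge E(W^*)$ on $B$;
- $\operatorname{ord}(w^j)\le\operatorname{ord}(w^{j*})$ on $B$ for all $j$;
- $Z\subseteq\mathcal M$, which is possible by (∗) and because linear independence is an open condition.

By the choice of $W^*$, we then have $\operatorname{ord}(w^j)=\operatorname{ord}(w^{j*})$ on $Z$ for every $j$. These orders are positive by (3.2). Choose a partial derivative $\psi_j$ of $g_R$, of order $\operatorname{ord}(w^{j*})-1$, whose gradient in $w^{j*}$ is nonzero. Then

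$$\psi_j(w^j)=0\ \text{ for all }W\in Z,\qquad\nabla\psi_j(w^{j*})\ne0. \tag{4.1}$$

Choose a set $I$ of $d-1$ indices such that $\mathbf 1$ and the $f_j$ with $j\in I$ are linearly independent in $W^*$. Shrink $B$ so that they are independent throughout $B$. By (3.3) and compactness there is a constant $C>0$ such that, in every point of $B$,

$$|\Delta u|^2+|\Delta v|^2\le C\,\big(|\dot A|^2+|\Delta w|^2\big)\qquad\text{if }\Delta v_j=0\text{ for all }j\notin I. \tag{4.2}$$

*Step 2: the perturbed error.* Since $M$ is positive definite, (4.1) allows us to fix $\kappa>0$ so large that, for every $j$,

$$2-2\kappa\,\frac{\nabla\psi_j^TM\,\nabla\psi_j}{\operatorname{tr}M}<-3(C+1)\qquad\text{in }w^{j*}. \tag{4.3}$$

For $\varepsilon>0$ define

$$\begin{aligned}
P(W)&=\sum_j\left((v_j-v_j^*)^2+|w^j-w^{j*}|^2-\kappa\,\psi_j(w^j)^2\right),\\
\Psi(A)&=\Phi(A)+|A-A^*|^2,\\
F_\varepsilon(W)&=\Psi(A(W))+\varepsilon P(W).
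\end{aligned}$$

Let $W^\varepsilon$ minimize $F_\varepsilon$ on $B$. From $F_\varepsilon(W^\varepsilon)\le F_\varepsilon(W^*)=E(W^*)\le E(W^\varepsilon)$ we get

$$|A(W^\varepsilon)-A^*|^2+\varepsilon P(W^\varepsilon)\le0.$$

So every limit point of $W^\varepsilon$, as $\varepsilon\to0$, lies in $Z$ and has $P\le0$. By (4.1) such a point has the same $v_j$ and $w^j$ as $W^*$. Since $A=A^*$, it also has the same $u$. Hence $W^\varepsilon\to W^*$, and for small $\varepsilon$ the point $W^\varepsilon$ is an interior minimum of $F_\varepsilon$.

From now on all weights are those of $W^\varepsilon$, and $o(\cdot)$ refers to $\varepsilon\to0$. Put $R^\varepsilon=\nabla\Psi(A(W^\varepsilon))$ and $g^\varepsilon=g_{R^\varepsilon}$. Then $R^\varepsilon\to R\ne0$. The function $P$ does not depend on $u$, and $\nabla P(W^\varepsilon)\to\nabla P(W^*)=0$. Thus $\nabla F_\varepsilon=0$ and (3.2) give

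$$\sum_xR^\varepsilon_x=0,\qquad g^\varepsilon(w^j)=o(\varepsilon),\qquad v_j\nabla g^\varepsilon(w^j)=o(\varepsilon). \tag{4.4}$$

*Step 3: a negative direction for each hidden unit.* Put $G_j=v_jg^\varepsilon$ and

$$H_j=\nabla^2G_j(w^j)+\varepsilon\,\nabla^2_{w^j}P(W^\varepsilon).$$

By (4.4) and theorem 2.2, $\operatorname{tr}(M\nabla^2G_j)=o(\varepsilon)$ in $w^j$. The matrix $\nabla^2_{w^j}P(W^\varepsilon)$ tends to $2\,\mathrm{Id}-2\kappa\nabla\psi_j\nabla\psi_j^T$, evaluated in $w^{j*}$. So (4.3) implies, for small $\varepsilon$,

$$\frac{\operatorname{tr}(M(w^j)H_j)}{\operatorname{tr}M(w^j)}\le-3(C+1)\varepsilon.$$

As $M$ is positive definite, the left-hand side is a weighted average of the eigenvalues of $H_j$. Hence there is a unit vector $e_j$ with

$$e_j^TH_je_j\le-3(C+1)\varepsilon. \tag{4.5}$$

*Step 4: combination of the directions.* Consider the directions $\Delta$ with $\Delta v_j=0$ for $j\notin I$ and with each $\Delta w^j$ a multiple of $e_j$. They form a space of dimension $d+h\ge N$. The condition that $\dot A$ be a multiple of $R^\varepsilon$ consists of $N-1$ homogeneous linear equations. It therefore has a solution in this space with $|\Delta|=1$.

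Stationarity gives $R^\varepsilon\cdot\dot A=-\varepsilon\nabla P\cdot\Delta=o(\varepsilon)$. Since $\dot A$ is a multiple of $R^\varepsilon$ and $R^\varepsilon\to R\neq0$, it follows that $\dot A=o(\varepsilon)$. Now (4.2) yields

$$(C+1)\,|\Delta w|^2\ge1-o(1).$$

Apply (3.4) to $\Psi$. Its first term is $o(\varepsilon^2)$. Its second term is $o(\varepsilon)$ by (4.4), because $v_j\to v_j^*\ne0$. With (4.5), the second derivative of $F_\varepsilon$ in the direction $\Delta$ is therefore

$$\sum_j(\Delta w^j)^TH_j\,\Delta w^j+2\varepsilon|\Delta v|^2+o(\varepsilon)\le-3\varepsilon+2\varepsilon+o(\varepsilon).$$

This is negative for small $\varepsilon$, which is impossible in an interior minimum. ❑

Now let $n\le4$ and $h\ge\max(2,N-2)$, and suppose that $W$ is a local minimum with $R\ne0$ and all $v_j\ne0$. There are two cases.

#### 4.2.1 Case I: some hidden unit is not constant on $X$

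Here $d(W)\ge2$, so theorem 4.2 gives $h\le N-3$. This contradicts $h\ge N-2$.

**Conclusion 4.1** *Case I contains no local minima.*

#### 4.2.2 Case II: all hidden units are constant on $X$

From $R\ne0$ and $\sum_xR_x=0$ we have $N\ge2$. So some input $x_i$ takes both values $\pm1$ on $X$. Let $z_j$ be the constant value of $w^j\cdot x$. For $j=1,2$, add $\delta_j$ to the weight from input $i$ to hidden unit $j$. The output of that unit becomes a constant plus $\varphi_j(\delta_j)x_i$, where

$$\varphi_j(\delta)=\tfrac12\big(f(z_j+\delta)-f(z_j-\delta)\big).$$

Each $\varphi_j$ is continuous and strictly increasing, with $\varphi_j(0)=0$. For small $\delta_1\ne0$ there is thus a small $\delta_2$ with $v_1\varphi_1(\delta_1)+v_2\varphi_2(\delta_2)=0$. A small change of $u$ then restores $A$ exactly. By (∗) the new point is a local minimum with the same $R$. It belongs to case I, which is impossible.

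**Conclusion 4.2** *Case II contains no local minima.*

Together with theorem 4.1 and section 3 this proves the first main result.

**Conclusion 4.3** *Let $n\le4$ and $h\ge\max(2,N-2)$. For every twice continuously differentiable $\Phi$, all unstable stationary points with finite weights are saddle points. In particular, for every task and either error in (2.3), a finite stationary point is a saddle point or an absolute minimum with $f(A_x)=t_x$ for all $x\in X$.*

Theorem 4.2 also says something about networks of half this size. Let $n\le4$ and $h\ge(N-1)/2$. A local minimum with $R\ne0$ has $d\le N-1-h\le h$, so $\mathbf 1,f_1,\dots,f_h$ are linearly dependent. We can therefore move $(u,v)$ along a straight line, with $A$ fixed, until some $v_j$ is zero. In the starting point all $v_j\ne0$, so all $\nabla g_R(w^j)=0$, and by (3.2) the whole line is stationary. By theorem 4.1 the minimum is joined to a saddle point by a segment of constant error.

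### 4.3 Stationary points of networks with several outputs

With $m$ output units, $u$, $v_j$ and $A_x$ in (2.2) are vectors in $\mathbb R^m$. Then $R=\nabla\Phi(A)$ is an $N\times m$ matrix, with columns $R_1,\dots,R_m$.

**Theorem 4.3** *For $n\le4$, $m$ output units and $h\ge m(N-1)$, every finite stationary point with $R\ne0$ is a saddle point.*

**Proof** Suppose there is a local minimum with $R\neq0$. The derivatives of $E$ with respect to $u_l$ and $v_{jl}$ are $\sum_x(R_l)_x$ and $g_{R_l}(w^j)$. Follow the proof of theorem 4.2 with $d=1$ and $I=\emptyset$, using one nonzero column of $R$ to define $\operatorname{ord}$ and the $\psi_j$.

In step 2 each column of $R^\varepsilon$ has sum zero, and $g_{R_l^\varepsilon}(w^j)=o(\varepsilon)$. Put $G_j=\sum_lv_{jl}\,g_{R_l^\varepsilon}$. This function satisfies (2.5) and $G_j(w^j)=o(\varepsilon)$. Stationarity with respect to $w^j$ gives $\nabla G_j(w^j)=o(\varepsilon)$. So step 3 holds unchanged.

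In step 4 there are $m+h\ge mN$ unknowns and $mN-1$ equations. The condition $v_j^*\ne0$ was used only for the mixed term of (3.4), which now vanishes because $\Delta v=0$. The same contradiction follows. ❑

## 5 Local minima with five or more inputs

Let $n\ge5$ and $X=\{0,1\}^n$, in the coding $0,1$, and fix one of the errors (2.3).

### 5.1 Local minima for every number of hidden units

Call a task *trapping* if the network with one hidden unit has a stationary point $(u,v,w)$ such that $v>0$, the hidden unit is not constant on $X$, and both $\nabla^2\Phi(A)$ and $\nabla^2g_R(w)$ are positive definite. The last condition implies $R\ne0$. In such a point (3.2) gives

$$\sum_xR_x=0,\qquad g_R(w)=0,\qquad\nabla g_R(w)=0. \tag{5.1}$$

The following is the splitting argument of [3] (see also [2]), in the form needed here.

**Theorem 5.1** *The trapping tasks form an open set of pairs $(p,t)$. For a trapping task and any $h\ge1$ there is a finite local minimum with $R\ne0$. For $h\ge2$ it is not an absolute minimum.*

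**Proof** For one hidden unit, the mixed term of (3.4) vanishes by (5.1), and the other two terms are nonnegative. Their sum is zero only if $\Delta w=0$ and $\dot A=0$. Then also $\Delta u=\Delta v=0$, since the hidden unit is not constant. So the Hessian is positive definite. By the implicit function theorem the stationary point persists and moves continuously under small changes of $(p,t)$. The remaining conditions are open.

For $h$ hidden units keep $u$ and take $w^j=w$ and $v_j=v/h$. This gives the same $A$ and $R$. Near $A$ the function $\Phi$ is convex, and near $w$ we have $g_R\ge0$. Using (5.1), we find for all nearby weights, marked by a prime,

$$\Phi(A')-\Phi(A)\ge R\cdot(A'-A)=\sum_jv_j'\,g_R(w'^j)\ge0.$$

So the point is a local minimum. If $h\ge2$, the point with $v_1=v$ and $v_2=\dots=v_h=0$ has the same error. By theorem 4.1 there are points with smaller error. ❑

### 5.2 Construction of trapping tasks

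Take $w=(0,\ln3,\ln2,\dots,\ln2)$, so that $e^{w\cdot x}$ is the function $y$ of theorem 2.3. Put $\rho=(y-1)/(y+1)$, and let $V\subseteq\mathbb R^X$ be spanned by $1,x_1,\dots,x_n,y,1/y$.

By theorem 2.3, the map $q\mapsto\rho q$ is injective on the functions of degree at most two, and its image meets $V$ only in 0. Hence there is a $\mu\in\mathbb R^X$ orthogonal to $V$ with

$$\sum_x\mu_x\rho(x)q(x)=-\sum_xq(x)$$

for all such $q$. In particular,

$$-\sum_x\mu_x\rho(x)(\zeta\cdot x)^2>0\qquad\text{for all }\zeta\in\mathbb R^{n+1},\ \zeta\ne0. \tag{5.2}$$

The vector $\nu_x=(-1)^{x_1+x_2+x_3+x_4}\,2^{x_4-x_3}$ is also orthogonal to $V$. To see this, sum first over $x_1,x_2$ for an affine function, over $x_3$ for $y$, and over $x_4$ for $1/y$. Adding a small multiple of $\nu$ to $\mu$ makes all $\mu_x$ nonzero and preserves (5.2).

Put $r_x=\mu_x/f'(w\cdot x)$. In the argument $w\cdot x$ we have

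$$\frac1{f'}=y+2+\frac1y,\qquad\frac f{f'}=1+y,\qquad\frac{f''}{f'}=-\rho.$$

Orthogonality to $V$ thus gives (5.1) with $R=r$, and (5.2) says that $\nabla^2g_r(w)$ is positive definite. It remains to find tasks for which $R$ is a positive multiple of $r$ and $\nabla^2\Phi$ is positive definite. For the quadratic error $\nabla^2\Phi$ is diagonal, with entries

$$p_x\left(f'(A_x)^2+(f(A_x)-t_x)f''(A_x)\right). \tag{5.3}$$

*Equal frequencies.* Take $u=0$, $v=1$, $p_x=1$ and $t_x=f(A_x)-\delta r_x/f'(A_x)$. Then $R=\delta r$. For small $\delta>0$ all $t_x$ lie in $(0,1)$ and all entries (5.3) are positive.

*Desired outputs 0.1 and 0.9.* Take $u=0$ and $v>0$ so small that $0.1<f(A_x)<0.9$ and $|f''(A_x)|<f'(A_x)^2$ for all $x$. This is possible because $f(0)=\frac12$ and $f''(0)=0$. Let $t_x=0.1$ if $r_x>0$ and $t_x=0.9$ if $r_x<0$, and put

$$p_x=\frac{r_x}{(f(A_x)-t_x)f'(A_x)}>0.$$

Then $R=r$ and all entries (5.3) are positive. By openness the $p_x$ can be replaced by nearby rational numbers. Multiplying them by a common denominator only scales the error, so the task remains trapping.

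For the cross-entropy, omit the factor $f'(A_x)$ from the formulas for $t_x$ and $p_x$. The diagonal entries of $\nabla^2\Phi$ are then $p_xf'(A_x)$, which are always positive.

**Conclusion 5.1** *For each $n\ge5$ and either error in (2.3), there is a nonempty open set of tasks on $\{0,1\}^n$ that have, for every $h\ge2$, a finite local minimum that is not absolute. The set contains tasks with all frequencies equal to 1. It also contains tasks with integer frequencies and all desired outputs in $\{0.1,0.9\}$.*

## 6 Conclusions

The theorem on the 2-2-1 XOR network is a special case of a theorem on all tasks with at most four binary inputs. With $N$ patterns and at least $\max(2,N-2)$ hidden units, every finite stationary point in which the patterns are not learned exactly is a saddle point. The proof needs no list of stationary points, and its conclusion for unstable points holds for every twice continuously differentiable error function of the $A_x$. From five inputs on, no number of hidden units gives the same guarantee for all tasks.

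We have not shown that 6 and 14 are the smallest sufficient numbers of hidden units for three and four bits. The tasks of section 5 have real desired outputs or unequal frequencies, so they do not settle a given Boolean function with equal frequencies, such as five-bit parity. Finally, all results concern finite weights, and they do not exclude that a learning algorithm approaches a local minimum with infinite weights.
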